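# Downward Correction in Loss Estimation for a Normal Mean Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation of the Frobenius loss of the estimators $X\{I_m-r(X^\top X)^{-1}\}$ of an $n\times m$ normal mean matrix, where $n\ge m+4$. Known improvements correct the unbiased loss estimator downward for small $r$ and upward for large $r$. We show that a dominating downward correction exists for every $r$ when $m\ge2$, and that one correction serves all real $r$ when $m\ge3$. For $m\ge2$, this gives closed-form estimators dominating the positive part of the unbiased loss estimator for the Efron–Morris estimator, as requested by Matsuda and Strawderman (2017). We then determine the limits of such improvements. A dominating downward correction can reduce the risk uniformly over matrices of rank at most $k<m$ if and only if $k\le m-2$ or $r<(n-m-3)/2$. For $m\ge2$, one correction can do so for all real $r$ if and only if $k\le m-3$. For $m\ge16$, the largest risk reduction at the zero matrix among corrections valid for all $r$ has order exactly $m^2$.

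## 1 Introduction

Let $X\sim \mathrm N_{n,m}(M,I_n,I_m)$, so that $Z=X-M$ has independent standard normal entries. Write $W=X^\top X$, let $w_1\ge\cdots\ge w_m$ be its eigenvalues, and put $q=n-m-1$. We consider the estimators
$$\hat M_r=X(I_m-rW^{-1}),\qquad r\in\mathbb R .$$
The choice $r=0$ gives the maximum likelihood estimator, and $r=q$ gives the estimator of Efron and Morris (1972). A loss estimator $\lambda(X)$ estimates $L=\|\hat M_r-M\|_{\rm F}^2$ and has risk $\mathrm E_M(\lambda-L)^2$. It dominates another loss estimator if its risk is nowhere larger and somewhere smaller. The unbiased loss estimator is
$$\lambda^{\rm U}=nm+r(r-2q)\operatorname{tr}W^{-1}.$$
We assume $n\ge m+4$ throughout, so that $\lambda^{\rm U}$ has finite risk for every $r$. We write a competitor as $\lambda^{\rm U}-\gamma$, and call the correction $\gamma$ *downward* if $\gamma\ge0$.

For $m=1$, Johnstone (1988) improved $\lambda^{\rm U}$ downward at $r=0$ and upward at $r=q$. Matsuda and Strawderman (2017) extended both results to matrices and proposed $r=(n-2m-2)/2$ as the border between the two directions. For the Efron–Morris estimator, $\lambda^{\rm U}$ can be negative, and they found numerically that their upward correction no longer dominates after both estimators are truncated at zero. They left open how to improve on $\lambda^{\rm U}_+=\max(\lambda^{\rm U},0)$.

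Domination by a downward correction survives truncation. We show that such a correction exists for the Efron–Morris estimator whenever $m\ge2$, although none exists for the James–Stein estimator. For example, if $m\ge3$, then
$$\left(\lambda^{\rm U}-\frac{2(m^2-m-4)}{\sum_{i}(w_i-w_m)}\right)_+$$
dominates $\lambda^{\rm U}_+$ for every $r$. The correction need not depend on $r$ because the vector field $XW^{-1}$ moves all the $w_i$ at the same speed, and so preserves their differences. Our impossibility results apply to all measurable corrections, without any invariance, smoothness or differential inequality.

Section 2 collects earlier results and two lemmas. Section 3 gives closed-form downward corrections. Section 4 determines the ranks at which the improvement can be uniform. Section 5 bounds the size of the improvement from both sides. Section 6 contains concluding remarks.

## 2 Preliminaries

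### 2.1 Known corrections

Matsuda and Strawderman (2017) showed that a multiple of $\operatorname{tr}W^{-1}$ gives a downward improvement for $0\le r<(n-2m-2)/2$ and an upward improvement for $r>(n-m-3)/2$. Matsuda (2022) used the case $r=0$ to improve information criteria. Fourdrinier and Strawderman (2003) constructed corrections for pseudo-Bayes estimators by dividing a superharmonic or subharmonic function by the pseudo-marginal.

Less is known about truncated estimators. Fourdrinier and Wells (2012, Section 2.1) asked for improvements on positive-part loss estimators in the vector case. Hara (2007) improved truncated estimators of the risk, for a mean vector with unknown variance. In point estimation, Shao and Strawderman (1994) improved the positive-part James–Stein estimator.

### 2.2 Risk differences

Let $T=\operatorname{tr}W$, and consider $X+g(X)$ with $g=-rXW^{-1}-sX/T$. We take $s=0$ except in Section 3.2. Its unbiased loss estimator is $\lambda^{\rm U}=nm+2\operatorname{div}g+\|g\|_{\rm F}^2$, with error
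$$e(X,M)=\lambda^{\rm U}-L=nm-\|Z\|_{\rm F}^2+2\operatorname{div}g-2\langle Z,g\rangle .$$
Here $\operatorname{div}(XW^{-1})=q\operatorname{tr}W^{-1}$. If $\varphi_M$ is the density of $X$, then
$$e\varphi_M=\operatorname{div}\{(Z+2g)\varphi_M\}=-\Delta\varphi_M+2\operatorname{div}(g\varphi_M).\tag{1}$$
Given the columns other than the $i$th, $1/(W^{-1})_{ii}$ is noncentral chi-squared with $n-m+1\ge5$ degrees of freedom. Hence
$$\sup_M\mathrm E_M(\operatorname{tr}W^{-1})^{9/4}<\infty,\qquad \sup_M\mathrm E_M|e|^{9/4}<\infty .\tag{2}$$

The *gain* of $\gamma$ is the risk of $\lambda^{\rm U}$ minus the risk of $\lambda^{\rm U}-\gamma$:
$$G(M;\gamma)=\mathrm E_M[2\gamma e-\gamma^2].$$
It is $-\infty$ if $\mathrm E_M\gamma^2=\infty$. By the Cauchy–Schwarz inequality,
$$G(M;\gamma)\ge0\quad\Longrightarrow\quad \mathrm E_M\gamma^2\le4\,\mathrm E_Me^2.\tag{3}$$
We write $G_r$ and $e_r$ to display $r$. A correction is *universal* if $G_r(M;\gamma)\ge0$ for all $M$ and all real $r$. Since $G_r$ is affine in $r$, the gain of a universal correction does not depend on $r$.

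**Lemma 1.** (i) *If $\gamma\ge0$, the risk of $\lambda^{\rm U}_+$ minus that of $(\lambda^{\rm U}-\gamma)_+$ is at least $G(M;\gamma)$.*

(ii) *If $\lambda\le\lambda^{\rm U}_+$, there is $\gamma\ge0$ such that the risk of $\lambda^{\rm U}_+$ minus that of $\lambda$ is at most $G(M;\gamma)$ for all $M$.*

*Proof.* Taking a positive part never increases the distance to $L\ge0$. For (i), we have $(\lambda^{\rm U}-\gamma)_+=(\lambda^{\rm U}_+-\gamma)_+$. The difference of squared errors is therefore at least $2\gamma(\lambda^{\rm U}_+-L)-\gamma^2\ge2\gamma e-\gamma^2$.

For (ii), replace $\lambda$ by $\lambda_+$ and put $\gamma=\lambda^{\rm U}_+-\lambda_+$. This vanishes where $\lambda^{\rm U}<0$, so $\gamma(\lambda_+^{\rm U}-L)=\gamma e$. □

Put
$$\mathcal L=\Delta+2\langle g,\nabla\rangle,\qquad \Phi=-2\mathcal L\gamma-\gamma^2 .$$
Johnstone (1988) showed that $G(M;\gamma)=\mathrm E_M\Phi$ for twice weakly differentiable $\gamma$, provided the expectations involved are finite. Our corrections have singularities where eigenvalues coincide, so we need the following version. Hansen (2017) used the smallness of the same exceptional set to justify Stein's identity for reduced-rank estimators.

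**Lemma 2.** *Let $\Omega=\{X:w_1>\cdots>w_m>0\}$. If $\gamma\ge0$ is $C^2$ on $\Omega$ and $\Phi\ge0$ on $\Omega$, then $G(M;\gamma)\ge\mathrm E_M\Phi$ for all $M$.*

*Proof.* For $B>0$, let $\gamma_B=B\gamma/(B+\gamma)$ and $\Phi_B=B^2\Phi/(B+\gamma)^2$. The chain rule gives
$$-2\mathcal L\gamma_B\ge\gamma_B^2+\Phi_B+(4/B)\|\nabla\gamma_B\|_{\rm F}^2 .$$
Let $\eta\in C_c^\infty(\Omega)$ with $0\le\eta\le1$. Integration by parts and (1) give
$$\mathrm E_M[-2\eta^2\mathcal L\gamma_B]=\mathrm E_M\big[2\eta^2\gamma_Be+4\eta\gamma_B\langle\nabla\eta,Z+2g\rangle+4\eta\langle\nabla\eta,\nabla\gamma_B\rangle\big].$$
The last term in the bracket is at most $(4/B)\eta^2\|\nabla\gamma_B\|_{\rm F}^2+B\|\nabla\eta\|_{\rm F}^2$.

The complement of $\Omega$ is an algebraic set of codimension at least two, so it has zero 2-capacity (Evans and Gariepy, 1992, Section 4.7). We may thus let $\eta\to1$ almost everywhere with $\mathrm E_M\|\nabla\eta\|_{\rm F}^2\to0$. This yields
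$$\mathrm E_M[\gamma_B^2+\Phi_B]\le2\,\mathrm E_M[\gamma_Be].$$
In particular $\mathrm E_M\gamma_B^2\le4\mathrm E_Me^2$. Now let $B\to\infty$. By monotone convergence $\gamma$ is square integrable, $\gamma_B\to\gamma$ in $L^2$, and $\mathrm E_M\Phi_B\to\mathrm E_M\Phi$. □

For $s=0$ and functions of $w$, Stein's (1974) formula for the Laplacian becomes
$$\mathcal L=\sum_i(4w_i\partial_i^2+2d\,\partial_i)+4\sum_{i<j}\frac{w_i\partial_i-w_j\partial_j}{w_i-w_j},\qquad d=n-m+1-2r,\tag{4}$$
where $\partial_i=\partial/\partial w_i$. For $i<j$, put $\rho_{ij}=(w_i+w_j)/(w_i-w_j)\ge1$. This is decreasing in $w_i$ and increasing in $w_j$. If $u=\sum_ia_iw_i>0$ with $\sum_ia_i=0$, then (4) gives
$$-u^2\mathcal L(1/u)=2\sum_{i<j}(a_i-a_j)\rho_{ij}-\frac8u\sum_ia_i^2w_i .\tag{5}$$
Neither $n$ nor $r$ appears in (5). We also write $y_i=w_i-w_m$.

## 3 Improving on the unbiased loss estimator and its positive part

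### 3.1 A correction free of the shrinkage constant

**Theorem 1.** *Let $m\ge3$ and*
$$\gamma=\frac{c}{\sum_i(w_i-w_m)},\qquad 0<c<4(m^2-m-4).$$
*For every real $r$, $\lambda^{\rm U}-\gamma$ dominates $\lambda^{\rm U}$, and $(\lambda^{\rm U}-\gamma)_+$ dominates $\lambda^{\rm U}_+$. Both improvements are strict at every $M$.*

*Proof.* Apply (5) to $u=\sum_iy_i$. Since $\rho_{im}=1+2w_m/y_i$ and $\sum_{i<m}1/y_i\ge(m-1)^2/u$,
$$\begin{aligned}-u^2\mathcal L(1/u)&=2m\sum_{i<m}\rho_{im}-8-8m(m-1)\frac{w_m}u\\&\ge2(m^2-m-4)+4m(m-1)(m-3)\frac{w_m}u .\end{aligned}$$
Thus $\Phi\ge c\{4(m^2-m-4)-c\}/u^2>0$, and Lemmas 1 and 2 apply. □

### 3.2 A correction based on sphericity

A correction that depends on $r$ also covers two columns and additional scalar shrinkage. Let $V=m^m\det W/T^m\in[0,1]$ be the sphericity statistic of Mauchly (1940), and put
$$\beta=(r-q/2)_+=(1-d/2)_+ .$$

**Theorem 2.** *Consider $X\{I_m-rW^{-1}-(s/T)I_m\}$. Suppose that*
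$$0<c<\kappa:=4(m\beta+1)\{m\max(n-2r,\,m+1)-4\}-8s,$$
*and let $\gamma=cV^\beta/T$. Then $\lambda^{\rm U}-\gamma$ dominates $\lambda^{\rm U}$, and $(\lambda^{\rm U}-\gamma)_+$ dominates $\lambda_+^{\rm U}$, strictly at every $M$. If $s=0$ and $m\ge2$, then $\kappa>0$ for every $r$.*

*Proof.* First let $s=0$, and put $\alpha=m\beta+1$. By (4),
$$\mathcal L(\det W)^\beta=2\beta(2\beta-2+d)(\det W)^\beta\operatorname{tr}W^{-1}=0,$$
$$\mathcal LT^{-\alpha}=\alpha\{4(\alpha+1)-2m(d+m-1)\}T^{-\alpha-1}.$$
The cross term in the product rule is $-8m\alpha\beta(\det W)^\beta T^{-\alpha-1}$. Therefore
$$-\mathcal L\gamma=2\alpha\{m(d+2\beta+m-1)-4\}\,\gamma/T,\tag{6}$$
where $d+2\beta+m-1=\max(n-2r,m+1)$.

Since $\gamma$ is homogeneous of degree $-2$ in $X$, scalar shrinkage adds $4s\gamma/T$ to $\mathcal L\gamma$. Hence $\Phi=(\kappa-cV^\beta)\gamma/T>0$, and Lemmas 1 and 2 apply. □

**Corollary 1.** *Let $m\ge2$. For the Efron–Morris estimator,*
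$$\left(nm-q^2\operatorname{tr}W^{-1}-\frac{cV^{q/2}}{T}\right)_+,\qquad 0<c<2(mq+2)(m^2+m-4),$$
*dominates $(nm-q^2\operatorname{tr}W^{-1})_+$.*

*Proof.* Take $r=q$ and $s=0$ in Theorem 2. □

The correction in Corollary 1 has the form used by Fourdrinier and Strawderman (2003). It is a multiple of $T^{-\alpha}$ divided by the pseudo-marginal $(\det W)^{-q/2}$. Away from the origin, $T^{-\alpha}$ is subharmonic for $m=1$ but superharmonic for $m\ge2$, which reverses the direction of the correction.

Theorem 2 also applies to the modified estimator of Efron and Morris (1976), for which $r=q$ and $s=m^2+m-2$. There $\kappa>0$ whenever $m\ge2$ and $(n,m)\ne(6,2)$.

## 4 The border for low-rank mean matrices

A main attraction of singular value corrections is that their gain can persist at low-rank matrices of arbitrarily large norm. For $0\le k<m$, we call $\gamma$ *$k$-uniform for $r$* if
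$$G_r(M;\gamma)\ge0\ \text{ for all }M,\qquad \inf_{\operatorname{rank}M\le k}G_r(M;\gamma)>0 .$$
In this section, the positive constants $c$ and $C$ may depend on $n,m,r$, and in Section 4.2 also on $\gamma$.

### 4.1 Constructions

**Theorem 3.** (i) *If $k\le m-3$, one downward correction is $k$-uniform for all real $r$.*

(ii) *If $k=m-2$, a $k$-uniform downward correction exists for each $r$.*

(iii) *If $k=m-1$, one exists for each $r<(n-m-3)/2$.*

*Proof.* For (i) and (ii), we construct positive functions $f_j$ and $P_j$, $1\le j\le m-1$, such that on $\Omega$
$$f_j^2\le P_j,\qquad -\mathcal Lf_j\ge P_j/9-C\sum_{i<j}P_i .\tag{7}$$

*The indices $j\le m-2$.* Put $u_j=y_j$ for $j\le m-3$, and $u_{m-2}=y_{m-2}+y_{m-1}/2$. Then $y_j\le u_j\le3y_j/2$. Define
$$f_j=1/u_j,\qquad P_j=\rho_{j,j+1}/y_j^2.$$
In (5) for $u=u_j$, the pairs with a given first index $i<j$ contribute at least $-3(\rho_{ij}-\rho_{im})$. Let $E_j$ be the sum of all remaining terms of (5). For $j\le m-3$,
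$$E_j=2\sum_{j<l<m}(\rho_{jl}+\rho_{lm})-4\rho_{jm}\ge2\rho_{j,j+1},$$
because the sum contains at least four ratios, each at least $\rho_{jm}$.

For $j=m-2$, write $x=y_{m-2}$ and $y=y_{m-1}$. Then
$$E_j=\rho_{j,j+1}+5\rho_{jm}+4\rho_{m-1,m}-\frac{8x+2y+28w_m}{x+y/2},$$
and so
$$E_j-\frac{\rho_{j,j+1}}2\ge w_m\left(\frac1{x-y}+\frac{10}x+\frac8y-\frac{28}{x+y/2}\right)\ge0 .$$
The last step is the Cauchy–Schwarz inequality, using $x+y/2=(x-y)/2+x/2+y$ and $(\sqrt{1/2}+\sqrt5+\sqrt8)^2>28$. Thus $E_j\ge\rho_{j,j+1}/2$ in both cases.

Let $\delta=1/(48m)$ and $i<j$. If $y_j\le\delta y_i$, then $w_i/y_i\le\rho_{jm}\le\rho_{j,j+1}$ gives
$$\rho_{ij}-\rho_{im}=\frac{2w_iy_j}{y_i(y_i-y_j)}\le4\delta\rho_{j,j+1}.$$
All such $i$ together cost at most $\rho_{j,j+1}/4$ in (5). If $y_j>\delta y_i$, then $\rho_{ij}/u_j^2\le\delta^{-2}P_i$. This proves (7) for $j\le m-2$, with $C$ depending only on $m$.

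*The index $j=m-1$.* Now write $x=w_{m-1}$ and $y=w_m$, and define
$$f_{m-1}=\frac{(4xy)^\beta}{(x+y)^{2\beta+1}},\qquad P_{m-1}=\frac{f_{m-1}}{x+y}.$$
By (6) for two variables, and since $d+2\beta\ge2$, the terms of (4) involving only $x$ and $y$ contribute at least $4P_{m-1}$ to $-\mathcal Lf_{m-1}$.

Both $|x\partial_xf_{m-1}|$ and $|y\partial_yf_{m-1}|$ are at most $(\beta+1)f_{m-1}$. Hence an index $i\le m-2$ contributes at most $8(\beta+1)f_{m-1}/(w_i-x)$ in absolute value. Let $0<\delta'\le1/2$. If $x\le\delta'w_i$, this bound is at most $32(\beta+1)\delta'P_{m-1}$. Otherwise $f_{m-1}\le1/(\delta'w_i)$, and the bound is at most $8(\beta+1)P_i/\delta'$. A small $\delta'$ gives (7).

*Combining the terms.* Let $\gamma=\sum_{j\le k+1}\varepsilon^jf_j$ with $0<\varepsilon<1$. By (7) and the Cauchy–Schwarz inequality,
$$\Phi\ge(2/9-2Cm\varepsilon-m\varepsilon)\sum_{j\le k+1}\varepsilon^jP_j\ge cP_{k+1}$$
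for small $\varepsilon$. In case (i), $\varepsilon$ and $\gamma$ do not depend on $r$.

If $\operatorname{rank}M\le k$, then $w_{k+1}\le\|Z\|_{\rm F}^2$. In case (i) we have $P_{k+1}\ge w_{k+1}^{-2}$. In case (ii) we have $P_{m-1}\ge cw_m^\beta/w_{m-1}^{\beta+2}$, and $1/w_m$ is bounded in probability uniformly in $M$ by (2). In both cases $\mathrm E_MP_{k+1}$ is bounded away from zero on these matrices, and Lemma 2 applies.

*Case (iii).* Here $d>4$. For $\gamma=\sum_{j\le m}\varepsilon^j/w_j$,
$$-\mathcal L\gamma=2(d-4)\sum_j\frac{\varepsilon^j}{w_j^2}+4\sum_{i<j}\frac{\varepsilon^i/w_i-\varepsilon^j/w_j}{w_i-w_j}.$$
A summand of the last sum is at least $-\varepsilon^j/(w_iw_j)$, and it is negative only if $w_j<\varepsilon w_i$. It is therefore at least $-\varepsilon^{j+1}/w_j^2$. Hence
$$\Phi\ge\{4(d-4)-9m\varepsilon\}\sum_j\varepsilon^j/w_j^2,$$
and we conclude as before. □

### 4.2 Impossibility results

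We first remove $k$ rows and columns by sending $k$ singular values to infinity.

**Lemma 3.** *Let $\mathcal R\subset\mathbb R$ be nonempty and $\delta>0$. Suppose that $G_r(M;\gamma)\ge\delta\,1\{\operatorname{rank}M\le k\}$ for all $M$ and $r\in\mathcal R$. Then the problem of size $(n-k)\times(m-k)$ has a correction $\bar\gamma$ with $G_r(B;\bar\gamma)\ge\delta\,1\{B=0\}$ for all $B$ and $r\in\mathcal R$. If $\gamma\ge0$, then $\bar\gamma\ge0$.*

*Proof.* Assume $k\ge1$, and partition matrices after their first $k$ rows and columns. Let $M_t=\operatorname{diag}(tI_k,0)$. By (2) and (3), the functions $\gamma(M_t+\cdot)$ are bounded in $L^2$ on each ball. Along a sequence $t\to\infty$, they converge weakly on all balls to some $\gamma_\infty$.

Given $A$, let $A_t$ be obtained by adding $A_{21}(tI_k+A_{11})^{-1}A_{12}$ to the block $A_{22}$. Then $A_t\to A$ and $\operatorname{rank}(M_t+A_t)=k+\operatorname{rank}A_{22}$.

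Let $X=M_t+Y$, where $Y_{22}$ has full column rank. Dividing the first $k$ columns of $X$ by $t$ shows that
$$XW^{-1}\to\operatorname{diag}\{0,\,Y_{22}(Y_{22}^\top Y_{22})^{-1}\}.$$
Let a prime denote the vector of the $\ell$ entries outside the lower right block. Since $\operatorname{tr}W^{-1}=\|XW^{-1}\|_{\rm F}^2$ and $q$ is the same in both problems,
$$e_r(M_t+Y,M_t+A_t)\to e_r^\infty:=e_r(Y_{22},A_{22})+\ell-\|Y'-A'\|^2 .$$
By (2), the left side multiplied by $\varphi_{A_t}^{1/2}$ converges to $e_r^\infty\varphi_A^{1/2}$ strongly in $L^2(\mathrm dY)$. Also $\gamma(M_t+\cdot)\varphi_{A_t}^{1/2}$ is bounded in $L^2(\mathrm dY)$ and converges weakly to $\gamma_\infty\varphi_A^{1/2}$. Weak lower semicontinuity of the norm gives
$$\mathrm E_A\gamma_\infty^2\le C,\qquad \mathrm E_A[2\gamma_\infty e_r^\infty-\gamma_\infty^2]\ge\delta\,1\{A_{22}=0\}.$$

Now average over $A'\sim\mathrm N(0,(v-1)I_\ell)$. Then $Y'\sim \mathrm N(0,vI_\ell)$ is independent of $Y_{22}$. The conditional mean of $\ell-\|Y'-A'\|^2$ given $Y$ is $\ell/v-\|Y'\|^2/v^2$, which has $L^2$ norm $\sqrt{2\ell}/v$. By Jensen's inequality, $\bar\gamma_v=\mathrm E[\gamma_\infty\mid Y_{22}]$ satisfies
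$$G_r(B;\bar\gamma_v)\ge\delta\,1\{B=0\}-C/v.$$
A second weak limit, as $v\to\infty$, gives $\bar\gamma$. Each step preserves nonnegativity and is the same for all $r\in\mathcal R$. □

The next two lemmas average the gain over the prior with independent $\mathrm N(0,v-1)$ entries, $v\ge1$. Let $\mathrm E^v$ denote the resulting marginal expectation, and put
$$U(v)=\mathrm E^v\gamma,\qquad Q(v)=\mathrm E^v\gamma^2.$$
These are bounded when the gain is everywhere nonnegative, by (2) and (3). By (1) and the heat equation, the averaged gain is
$$-4U'(v)-Q(v)+4r\,\mathrm E^v[\gamma\,(m/v-q\operatorname{tr}W^{-1})].\tag{8}$$

We also use the following fact. If $K$ is bounded on $[1,\infty)$ and $-4K'\ge Q\ge cK^2$, then
$$\int_v^\infty Q(t)\,\mathrm dt\le4K(v)\le\frac C{v-1}.\tag{9}$$
Indeed, $K$ is nonincreasing and square integrable, so it decreases to zero. Moreover $(1/K)'\ge c/4$ as long as $K>0$.

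**Lemma 4.** *Let $m=1$ and $r\ge(n-4)/2$. If $\gamma\ge0$ and $G_r(M;\gamma)\ge0$ for all $M$, then $\gamma=0$ almost everywhere.*

*Proof.* Put $a=(n-4)/2>0$ and $H(v)=2v\,\mathrm E^v[\gamma/\|X\|^2]$. Differentiating the normal density gives $vH'=U-(a+1)H$. With $K=U-rH$, expression (8) equals $-4K'-Q$. The Cauchy–Schwarz inequality gives $K^2\le CQ$, so (9) holds. In particular,
$$(vH)'=U-aH\ge K\ge0 .$$

Suppose that $\gamma\ne0$. Then $vH\ge H(1)>0$, so $U\ge aH\ge c/v$. Since $Q\ge U^2$, (9) gives $K\ge c/v$. The last display now shows that $vH\to\infty$, and hence $vU\to\infty$. The lower bound in (9) then gives $vK\to\infty$, which contradicts the upper bound in (9). □

**Lemma 5.** *If $m=2$, every universal correction has gain zero at $M=0$.*

*Proof.* The gain is concave in $\gamma$. Averaging $\gamma(OX)$ over orthogonal $n\times n$ matrices $O$ therefore preserves universality and does not decrease the gain at zero. So assume that $\gamma$ is a function of $W$.

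Since $G_r$ does not depend on $r$, (1) gives
$$\int\gamma\operatorname{div}(XW^{-1}\varphi_M)\,\mathrm dX=0\quad\text{for all }M.$$
The distribution $\Lambda=\operatorname{div}(\gamma XW^{-1})-q\gamma\operatorname{tr}W^{-1}$ is tempered by (2) and (3), and we have just shown that $\Lambda*\varphi_0=0$. Taking Fourier transforms gives $\Lambda=0$.

On matrices of full rank, $\Lambda$ is the derivative of $\gamma$ along the vector field $XW^{-1}$, whose flow sends $W$ to $W+2tI_2$. Hence, almost everywhere,
$$\gamma=f(z),\qquad z=(W_{11}-W_{22},\,2W_{12})\in\mathbb R^2 .$$
Under $\mathrm E^v$, the density of $z$ is $v^{-2}p(z/v)$, where $p$ has characteristic function $(1+4\|\omega\|^2)^{-n/2}$. Thus $p$ is continuous and square integrable. It is also positive, being a scale mixture of normal densities.

By (8) with $r=0$, (9) holds for $K=U$. For $t\ge v$ we have $Q(t)\ge ct^{-2}\int_{\|z\|\le v}f^2$. Therefore
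$$c\int_{\|z\|\le v}f^2\,\mathrm dz\le vU(v)\le C\qquad(v\ge2),$$
and $f\in L^2(\mathbb R^2)$. The functions $v^{-1}p(\cdot/v)$ have constant $L^2$ norm and tend to zero uniformly, so they tend to zero weakly. Hence $vU(v)=\int f(z)v^{-1}p(z/v)\,\mathrm dz\to0$. The last display forces $f=0$. □

### 4.3 The border

**Theorem 4.** *Let $0\le k<m$.*

(i) *A downward correction that is $k$-uniform for $r$ exists if and only if*
$$k\le m-2\quad\text{or}\quad r<(n-m-3)/2 .\tag{10}$$

(ii) *Condition (10) is also necessary and sufficient for the existence of a loss estimator $\lambda\le\lambda^{\rm U}_+$ that dominates $\lambda^{\rm U}_+$, with risk reduction bounded away from zero on matrices of rank at most $k$.*

(iii) *Let $m\ge2$. A correction, of arbitrary sign, that is $k$-uniform for all real $r$ exists if and only if $k\le m-3$.*

*Proof.* Existence in (i) and (iii) is Theorem 3.

If (10) fails, then $k=m-1$. Lemma 3 reduces the problem to a vector of dimension $n'=n-m+1$, with $r\ge(n'-4)/2$. Lemma 4 rules out a positive gain at zero. This proves (i), and (ii) follows from Lemma 1.

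For necessity in (iii), suppose that $k\ge m-2$. The gain does not depend on $r$, so Lemma 3 applies with $m-2$ in place of $k$ and $\mathcal R=\mathbb R$. Its conclusion contradicts Lemma 5. □

**Remark.** The value $(n-m-3)/2$ in (10) is where the upward correction in Theorem 3 of Matsuda and Strawderman (2017) begins. Theorem 4(ii) of that technical report asserts that $\lambda^{\rm U}+c\operatorname{tr}W^{-1}$ dominates for small $c>0$ as soon as $r>(n-2m-2)/2$. This is false when $r\le(n-m-3)/2$.

To see this, take $M=M_t$ with $k=m-1$. By the $L^2$ convergence in the proof of Lemma 3, the gain tends to its vector counterpart
$$c(16-4d-c)\,\mathrm E[(\chi^2_{n-m+1})^{-2}],$$
which is negative for $d\ge4$. The bound on the cross terms in their proof needs $2c^2-8c\ge0$. Their result for the Efron–Morris estimator is unaffected.

## 5 The size of the improvement

We now find the order of the largest gain of a universal correction at $M=0$. In this section, $c$ and $C$ denote positive absolute constants.

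At $M=0$, we have $e_r=nm-T+2r(m-q\operatorname{tr}W^{-1})$. The inverse Wishart moments (von Rosen, 1988) give
$$\mathrm E_0\operatorname{tr}W^{-1}=\frac mq,\qquad \operatorname{Var}_0(\operatorname{tr}W^{-1})=\frac{2m(n-1)}{q^2(q+1)(q-2)} .$$
Also $\operatorname{Cov}_0(T,\operatorname{tr}W^{-1})=-2m/q$, because $T\sim\chi^2_{nm}$ is independent of $W/T$. Hence
$$\mathrm E_0e_r^2=2nm-8rm+\frac{8r^2m(n-1)}{(q+1)(q-2)} .\tag{11}$$

For the construction, put
$$a=m+1-2/m,\qquad b=nm,\qquad S=\sum_i(w_i-T/m)^2,\qquad \xi=S/b-a .$$
Let $F(x)=1/(32+x)$ for $x\ge0$, and extend $F$ to $x<0$ by its tangent line at zero.

**Theorem 5.** (i) *Every universal correction satisfies $G(0;\gamma)\le16m^2$.*

(ii) *There are absolute constants $\varepsilon,c>0$ such that, for all $m\ge16$, the downward correction $\gamma=\varepsilon mF(\xi)$ is universal and satisfies $G(0;\gamma)\ge cm^2$.*

*Proof.* (i) The gain does not depend on $r$, and it is at most $\mathrm E_0e_r^2$. At $r=q/2$, since $q\ge3$, (11) equals
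$$2m\left\{2m+1+\frac{(q+m)(q+2)}{(q+1)(q-2)}\right\}\le2m\left(\frac{13m}4+\frac{19}4\right)\le16m^2 .$$

(ii) By (4), $\mathcal LS=4aT$ for every $r$. Also $\|\nabla S\|_{\rm F}^2\le16w_1S\le16TS$. Therefore
$$-2\mathcal L\gamma\ge8\varepsilon m\,(T/b)\{a|F'(\xi)|-4(a+\xi)F''(\xi)\}.$$
We have $F''=0$ on the negative axis and $F''(x)=2|F'(x)|/(32+x)$ on the positive axis. Since $a\ge m\ge16$, the expression in braces is at least $m|F'(\xi)|/2$.

The function $\gamma$ is bounded, its gradient is locally Lipschitz, and its derivatives grow polynomially. Johnstone's identity thus gives
$$G_r(M;\gamma)\ge m^2(4\varepsilon I_1-\varepsilon^2I_2),\qquad I_1=\mathrm E_M\frac{T/b}{(32+\xi_+)^2},\qquad I_2=\mathrm E_MF(\xi)^2 .$$
It suffices to show that $I_2\le CI_1$ for all $M$, and that $I_1\ge c$ at $M=0$.

Let $A=M^\top M$, with traceless part $A_0$. Since $S$ is a quartic polynomial in $X$, its mean is $(S+\Delta S/2+\Delta^2S/8)(M)$. Hence
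$$\tau:=\mathrm E_MT/b=1+\operatorname{tr}A/b,\qquad \mu:=\mathrm E_M\xi=(\|A_0\|_{\rm F}^2+2a\operatorname{tr}A)/b\ge0 .$$

We use the fact that, for polynomials of degree at most four in normal variables, each $L^p$ norm with $1\le p<\infty$ is comparable to the $L^2$ norm, with constants depending only on $p$ (Janson, 1997, Chapter 5). Since $\operatorname{Var}T\le4b\tau$ and $b\ge320$,
$$\Pr(T<b\tau/2)\le\min\{1/4,\ C(b\tau)^{-5}\}.\tag{12}$$

*The case $\tau\ge m^2$.* Since $\xi\ge-a$, we have $F(\xi)^2\le Cm^2(32+\xi_+)^{-2}$. Splitting according to the event in (12) gives
$$I_2\le CI_1+Cm^2(b\tau)^{-5}\le CI_1+C(b\tau)^{-4}.$$
By Markov's inequality, $\xi\le4(a+\mu)\le C(b\tau)^2$ with probability at least $3/4$. Together with (12), this gives $I_1\ge c(b\tau)^{-4}$. Thus $I_2\le CI_1$.

*The case $\tau<m^2$.* Here $\tau-1\le\min(m^2,\mu/m)\le\mu^{2/3}$. We have
$$w_1\le2\|A\|_{\rm op}+2\|Z\|_{\rm op}^2,\qquad \|A\|_{\rm op}\le\frac{\operatorname{tr}A}m+\|A_0\|_{\rm F}\le n(\tau+\sqrt\mu).$$
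Moreover $\mathrm E\|Z\|_{\rm op}^4\le Cn^2$ and $(\mathrm E_MS^2)^{1/2}\le C\,\mathrm E_MS=Cb(a+\mu)$. The Gaussian Poincaré inequality gives
$$\operatorname{Var}\xi\le\frac{16\,\mathrm E_M[w_1S]}{b^2}\le C(\tau+\sqrt\mu)\frac{a+\mu}m\le C(1+\mu)^{5/3}.$$
Chebyshev's inequality and (12) now give $I_1\ge c(1+\mu)^{-2}$. In particular, $I_1\ge c$ at $M=0$.

If $|\xi-\mu|\le(1+\mu)/2$, then $F(\xi)\le C/(1+\mu)$. Otherwise $F(\xi)\le|\xi-\mu|$. Hence
$$I_2\le\frac C{(1+\mu)^2}+\frac{C\,\mathrm E_M|\xi-\mu|^{24}}{(1+\mu)^{22}}\le\frac C{(1+\mu)^2}\le CI_1 .\qquad\square$$

**Corollary 2.** *Let $m\ge16$. For the Efron–Morris estimator, $(\lambda^{\rm U}-\varepsilon mF(\xi))_+$ dominates $\lambda^{\rm U}_+$ and reduces its risk at $M=0$ by a fraction of at least $cm/n$.*

*Proof.* By (11), the risk of $\lambda^{\rm U}_+$ at zero is at most $\mathrm E_0e_q^2\le20nm$. Apply Lemma 1 and Theorem 5. □

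For comparison, the moments above give $|\mathrm E_0[e_q\operatorname{tr}W^{-1}]|\le9mn/q^2$. The gain at zero of any multiple of $\operatorname{tr}W^{-1}$, including the upward correction of Matsuda and Strawderman (2017), is therefore at most
$$\frac{(\mathrm E_0[e_q\operatorname{tr}W^{-1}])^2}{\mathrm E_0(\operatorname{tr}W^{-1})^2}\le\frac{81n^2}{q^2}.$$
Suppose that $m\to\infty$ and $n/m$ tends to a limit in $(1,\infty)$. Then that gain stays bounded, whereas Corollary 2 removes a fixed fraction of a risk of order $m^2$.

## 6 Concluding remarks

For two or more columns, the unbiased loss estimator of $\hat M_r$ can be corrected downward for every $r$, and the improvement carries over to positive parts. A border in $r$ appears only if a uniform gain is required over all rank-deficient matrices. It then lies at $r=(n-m-3)/2$.

Some questions remain. For the James–Stein estimator, Lemmas 1 and 4 show that any estimator dominating $\lambda^{\rm U}_+$ must exceed it on a set of positive measure, and we have not constructed one. The upper bound in Theorem 5 concerns universal corrections, so a correction tailored to one $r$ may gain more when $n$ is much larger than $m$. The constants in Theorem 5 have not been optimized, and in small dimensions a downward correction need not gain as much over $\lambda^{\rm U}$ as an upward one.
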